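# A Square-Root Law for Online Assignment of Electric Vehicles to Multiple-Cable Chargers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single-output-multiple-cable charger connects to $C$ electric vehicles (EVs) and charges one at a time, so $M$ such chargers can replace up to $MC$ ordinary ones. In this paper, we determine how much of this saving survives when EVs are assigned online. Chargers are identical, each EV declares its stay and its energy demand, every demand must be met, and no EV is replugged. Suppose the requests fit on $M\ge2$ chargers with $C$ cables in hindsight. If each EV is assigned a charger on arrival, then $\Theta(M\sqrt C)$ chargers are necessary and sufficient in the worst case over arbitrary stay lengths, and $\lceil\sqrt C\rceil$ cables on each are enough. If the charger must be named when an advance booking is made, or if the charging schedule is fixed on arrival, the requirement rises to $\Theta(MC)$. The upper bound needs no small-demand assumption and no extra charging speed.

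## I. INTRODUCTION

A parked EV often needs power for only a small part of its stay. Single-output-multiple-cable (SOMC) electric-vehicle-supply-equipment (EVSE) exploits this by switching one output among several plugged-in vehicles [2]. However, an EV cannot change EVSEs once it is parked. An operator who does not know future requests may therefore need more EVSEs than a planner who does.

Tucker, Ferguson, and Alizadeh [1] give an online pricing mechanism for SOMC facilities that fixes the EVSE and the charging schedule when a request is made. They take the hardware as given, may reject users, and assume small demands in their analysis. Paper [3] also studies welfare on given hardware, through fractional online knapsack problems.

The hardware needed to serve every request is studied in scheduling as machine minimization, where replugging is called migration. Offline, an instance feasible on $m$ machines with migration needs at most $6m-5$ without it [4], and the sharp bound is $2m-1$ [5]. Online, papers [6] and [7] obtain competitive ratios $O(\log m)$ and $O(\log\log m)$, but both use migration. Paper [9] avoids migration by using faster machines.

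The closest work is by Chen, Megow, and Schewior [8]. They show that a non-migratory online algorithm can be forced to use $\Omega(\log n)$ machines on $n$ jobs that are feasible on three, and they give algorithms for special classes of instances. SOMC hardware adds a parameter to this problem, since the cables limit the number of EVs present at once to $MC$. In these terms, the stated bound of [8] gives $\Omega(\log C)$ for constant $M$. We know of no earlier upper bound in terms of $M$ and $C$ that improves on $MC$, which gives each EV its own EVSE.

In this paper, we ask how much of the factor-$C$ saving an online operator can guarantee. The answer is a factor $\Theta(\sqrt C)$, uniformly in $M\ge2$, if the EVSE is chosen on arrival and the schedule stays flexible. Either of the two commitments made in [1] reduces the worst-case saving to a constant factor at most.

Section II gives the model and the main theorem. Section III presents the online mechanism and its guarantee. Section IV proves the lower bounds.

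## II. PROBLEM MODEL

### A. EVSEs and Requests

Each EVSE has one output of unit power. An instance is a finite set of EVs. EV $j$ has a *stay* $I_j=[a_j,d_j)$ and needs $h_j$ units of energy, where $0<h_j\le|I_j|$. Its *slack* is $\ell_j=|I_j|-h_j$. It occupies one cable of one EVSE throughout its stay, and its charging may be interrupted freely.

A set of EVs is *servable* if one output can meet all of their demands. In that case, always charging the unfinished EV that leaves first meets all demands [10], and this rule needs no knowledge of the future. An assignment is *valid* if every EVSE receives a servable set and never holds more EVs than it has cables.

### B. Offline Benchmark

An instance *fits* $(M,C)$ if it has a valid assignment to $M$ EVSEs with $C$ cables each. Our upper bound uses a weaker condition. An instance is *$(M,C)$-poolable* if:

- at most $MC$ stays contain any instant;
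- there are charging rates $e_j(t)\in[0,1]$, zero outside $I_j$, with $\int e_j=h_j$ and $\sum_j e_j(t)\le M$.

Every instance that fits $(M,C)$ is $(M,C)$-poolable, and so is each of its subsets.

### C. Assignment Decisions

An online policy knows $M$ and $C$ and answers requests one at a time. We compare three kinds of policy.

- A *plug-in policy* sees request $j$ at time $a_j$ and immediately fixes its EVSE.
- A *booking policy* sees requests in an arbitrary order, each no later than its arrival, and immediately fixes the EVSE. The schedule stays flexible.
- A *frozen-schedule policy* sees request $j$ at time $a_j$ and immediately fixes both its EVSE and its rate $e_j(\cdot)$.

**Theorem 1.** *Let $M$, $C$, and $c$ be positive integers.*

*(a) A deterministic plug-in policy serves every $(M,C)$-poolable instance on $O(M\sqrt C+MC/c)$ EVSEs with $c$ cables each. The implied constant is absolute.*

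*(b) Let $M\ge2$. A policy that serves every instance fitting $(M,C)$, on EVSEs with $c$ cables each, needs at least the following number of EVSEs.*

| Policy | Lower bound |
|---|---|
| Plug-in | $\max\{\lfloor (M+2)/4\rfloor\lfloor\sqrt C\rfloor,\ MC/c\}$ |
| Booking | $2C\lfloor M/2\rfloor$ |
| Frozen-schedule | $MC$ |

The plug-in requirement is therefore $\Theta(M\sqrt C+MC/c)$, and cables beyond $\sqrt C$ per EVSE change it by only a constant factor. The frozen-schedule bound is exact, since each arriving EV can take an empty EVSE. The booking bound is tight up to a constant, since online interval coloring [11] keeps overlapping stays apart on $3MC-2$ EVSEs.

## III. ONLINE ASSIGNMENT MECHANISM

In this section, we prove Theorem 1(a). The instance is $(M,C)$-poolable. By leaving cables unused, we may assume $c\le\lceil\sqrt C\rceil$. The mechanism divides the EVs among four separate banks of EVSEs. We first design a rule that decides when two EVs in a bank may share an output.

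### A. Sharing Rule Design

Set $\lambda_j=\ell_j/10$. Any feasible schedule gives EV $j$ at least $|T\cap I_j|-\ell_j$ units of energy during a set of times $T$. This is the load bound used in [6]. As in [8], we need a version with reduced slack, which we obtain by a standard maximal-function argument.

**Proposition 1.** *Suppose all EVs in a bank satisfy $h_j\ge|I_j|/\alpha$ for an integer $\alpha\ge1$, and let $\mu=20\alpha M$. For every finite union $T$ of bounded intervals,*

$$\sum_j\big(|T\cap I_j|-\lambda_j\big)^+\le\mu|T|.\tag{1}$$

*Proof.* Let $T'$ be the union of all open intervals $J$ with $|T\cap J|>|J|/10$. It contains all but finitely many points of $T$. Any compact subset of $T'$ is covered by finitely many such intervals, with no point in more than two. Hence $|T'|\le20|T|$.

If $T'$ contains the interior of $I_j$, then $j$ receives $h_j\ge|T\cap I_j|/\alpha$ during $T'$.

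Otherwise, each component $J$ of $T'\cap(a_j,d_j)$ has an endpoint outside $T'$. It satisfies $|T\cap J|\le|J|/10$, since otherwise a slight enlargement of $J$ would put that endpoint in $T'$. Thus $|T'\cap I_j|\ge10|T\cap I_j|$, and $j$ receives at least $10(|T\cap I_j|-\lambda_j)$ during $T'$.

In both cases $j$ receives at least $(|T\cap I_j|-\lambda_j)^+/\alpha$. The total delivered during $T'$ is at most $M|T'|$, which gives (1). ∎

Number the EVs of the bank $1,\dots,n$ in order of arrival. For a set $G$ of EVs, let $n_G(s)$ count the stays in $G$ that contain $s$. For $y\in\{0,\dots,\mu\}$ and $0\le i\le n$, define

$$g(G,t,y)=\int_{-\infty}^t(n_G(s)-y)^+\,ds-\sum_{k\in G}\lambda_k,\qquad W_i(t,y)=\max_{G\subseteq\{i+1,\dots,n\}}g(G,t,y).$$

The function $W_i$ measures the load above $y$ outputs caused by the EVs after $i$. It is nonnegative and convex in $y$. In $t$, it is continuous, nondecreasing, and piecewise linear. Applying (1) to $T=\{s<t:n_G(s)>\mu\}$ shows that $W_i(t,\mu)=0$.

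For $t\ge a_i$, define the *allowance* of EV $i$ as

$$\Phi_i(t)=\min\{t-a_i,\lambda_i\}+\frac1\mu\min_{y\in\{0,\dots,\mu\}}\big\{W_i(t,y)+\lambda_iy\big\}.\tag{2}$$

It is nondecreasing, and taking $y=\mu$ gives $0\le\Phi_i\le2\lambda_i$. An EV will lend its output for periods over which its allowance grows. Call $i$ *stalled* at $t$ if $t\in I_i$ and $\Phi_i'(t)<1$.

The next proposition takes the place of the slack budgets in [6], [7], whose general guarantees contain factors that grow with $M$.

**Proposition 2.** *Under (1), at all but finitely many times, at most $2\mu$ EVs are stalled.*

*Proof.* Fix a time $t$ that is neither an endpoint of a stay nor a breakpoint of any of the finitely many functions above. Write $w_i(y)=\partial_tW_i(t,y)$. If $G$ attains $W_i(t,y)$, then $W_i(\cdot,y)-g(G,\cdot,y)$ has a minimum at $t$. Therefore

$$w_i(y)=(n_G(t)-y)^+\quad\text{for every maximizer }G.$$

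We need three facts.

(i) *$w_{i-1}(y)\ge w_i(y)$.* Let $G$ attain $W_i(t,y)$ and let $G'$ attain $W_{i-1}(t,y)$. The function $g$ is supermodular in its first argument, and $g(G\cap G',t,y)\le g(G,t,y)$. Hence $G\cup G'$ also attains $W_{i-1}(t,y)$, and $n_{G\cup G'}(t)\ge n_G(t)$.

(ii) *If $t\in I_i$, $y\ge1$, and $W_i(t,y-1)-\lambda_i\ge W_i(t,y)$, then $w_{i-1}(y)=w_i(y-1)$.* No later EV is present before $a_i$, and $i$ is present throughout $[a_i,t]$. So for $G\subseteq\{i+1,\dots,n\}$,

$$g(G\cup\{i\},t,y)=g(G,t,y-1)-\lambda_i.$$

If $G$ attains $W_i(t,y-1)$, it follows that $G\cup\{i\}$ attains $W_{i-1}(t,y)$. This gives the claimed rate.

(iii) *$w_i(0)$ counts the EVs $k>i$ with $a_k+\lambda_k<t<d_k$.* This holds because $W_i(t,0)=\sum_{k>i}(|I_k\cap(-\infty,t)|-\lambda_k)^+$.

Let $z_i$ be the least $y$ with $w_i(y)<\mu$. Since $w_i(\mu)=0$, we have $0\le z_i\le\mu$. By (i), $z_{i-1}\ge z_i$.

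Every stalled EV $k$ has $a_k+\lambda_k<t<d_k$. By (iii), a stalled EV $i$ with $z_i=0$ is followed by fewer than $\mu$ stalled EVs. There are thus at most $\mu$ such $i$.

Now let $i$ be stalled with $z_i\ge1$, and let $\theta$ attain the minimum over $y$ in (2). That minimum has derivative $w_i(\theta)$ at $t$. Hence $w_i(\theta)<\mu$, and so $\theta\ge z_i$. The convex function $y\mapsto W_i(t,y)+\lambda_iy$ is nonincreasing up to $\theta$, so (ii) gives

$$w_{i-1}(y)=w_i(y-1)\ge\mu\qquad(1\le y\le z_i).$$

Also $w_{i-1}(0)\ge w_i(0)\ge\mu$. Therefore $z_{i-1}\ge z_i+1$, which can happen for at most $\mu$ indices $i$. ∎

Let $\Phi_i^j$ be the allowance computed from EVs $1,\dots,j$ only. For $i<j$, call $i$ and $j$ *compatible* if at least one of the following holds:

1. $d_i\le a_j+\lambda_j$;
2. $d_i-\lambda_i\le a_j$;
3. $d_j\le d_i$ and $\Phi_i^j(d_j)-\Phi_i^j(a_j)\ge|I_j|/2$.

These conditions can be checked when $j$ arrives. An incompatible earlier EV is a *conflict* of $j$. It is a *late* conflict if $d_i\ge d_j$. Otherwise it is an *early* conflict, and then

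$$a_j+\max\{\lambda_i,\lambda_j\}<d_i<d_j.\tag{3}$$

**Proposition 3.** *Under (1), every pairwise compatible set is servable, and every EV has at most $4\mu$ late conflicts.*

*Proof.* EVs after $j$ cannot lower $W_i$, and they do not affect it up to time $a_j$. Condition 3 therefore implies $\Phi_i(d_j)-\Phi_i(a_j)\ge|I_j|/2$.

Let $Y_i$ be the union of the stays $I_j$ of all $j>i$ that satisfy condition 3 with $i$. Choose a subfamily with the same union and with no point in more than two stays. Summing the increments of $\Phi_i$ over this subfamily gives $|Y_i|/2\le2\cdot2\lambda_i$. Hence

$$X_i=[a_i+\lambda_i,\ d_i-\lambda_i)\setminus Y_i$$

has length at least $|I_i|-10\lambda_i=h_i$. Each of conditions 1–3 makes $X_i$ and $X_j$ disjoint. Charging each EV $i$ within $X_i$ serves any pairwise compatible set.

A late conflict of $j$ is present throughout $I_j$ and violates the allowance inequality in condition 3. In the instance $\{1,\dots,j\}$, it is therefore stalled during more than half of $I_j$. Integrating Proposition 2 over $I_j$ bounds the number of late conflicts by $4\mu$. ∎

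### B. Light and Medium Requests

Call EV $j$ *light* if $h_j\le|I_j|/c$. Otherwise, call it *medium* if $h_j\le|I_j|/2$ and *heavy* if $h_j>|I_j|/2$. When an EV arrives, fewer than $MC/c$ EVSEs have all their cables occupied.

**Proposition 4.** *A plug-in policy serves the light EVs on $\lceil MC/c\rceil$ EVSEs and the medium EVs on $500cM+\lceil MC/c\rceil$ EVSEs.*

*Proof.* A light EV takes any free cable. The resulting sets are servable because the rates $h_j/|I_j|$ sum to at most one on each EVSE at all times.

For medium EVs, (1) holds with $\mu=20cM$, and $\lambda_j\ge|I_j|/20$. By (3), an early conflict $i$ of $j$ has

$$|I_j|/20<|I_i|<20|I_j|.$$

Its stay lies in $[a_j-20|I_j|,d_j)$, an interval of length $21|I_j|$, and its demand exceeds $|I_j|/(20c)$. Poolability allows at most $420cM$ such EVs. There are also at most $80cM$ late conflicts. Thus some EVSE has a free cable and holds no conflict of $j$. Assign $j$ there and apply Proposition 3. ∎

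### C. Heavy Requests

For heavy EVs, (1) holds with $\mu=40M$, and $\lambda_j<|I_j|/20$. A heavy EV can have early conflicts on many time scales, so the mechanism must keep some EVSEs clear in advance.

We organize the scales with the one-third shift from harmonic analysis (see [12]). For $\epsilon\in\{0,1\}$, grid $\epsilon$ consists of the *cells*

$$\big[\,4^s(k+\epsilon/3),\ 4^s(k+1+\epsilon/3)\,\big),\qquad s,k\in\mathbb Z.$$

Two cells of one grid are nested or disjoint. The *size* $\sigma_j$ of EV $j$ is the power of four with $3|I_j|\le\sigma_j<12|I_j|$. At this size, the cell endpoints of the two grids are at least $|I_j|$ apart. Hence one of the grids has a cell $Q_j\supseteq I_j$ of length $\sigma_j$. We send $j$ to a bank for that grid, and from now on consider one of these two banks.

EV $j$ *spans* a cell $Q$ if $I_j$ meets $Q$ and $\lambda_j<|Q|\le\sigma_j$.

**Proposition 5.** *At most $B=64\mu$ EVs of the bank span any cell.*

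*Proof.* Extend $Q$ by $2|Q|$ on each side to obtain $T$. Every EV that spans $Q$ satisfies

$$|T\cap I_j|-\lambda_j\ge\min\{|I_j|,2|Q|\}-\lambda_j\ge\min\{0.95|I_j|,|Q|\}\ge0.95|Q|/12.$$

Since $|T|=5|Q|$, inequality (1) bounds their number by $60\mu/0.95<B$. ∎

Set

$$R=2B+4\mu,\qquad H=8B\lceil\sqrt C\rceil,\qquad K=H+R+\Big\lceil\frac{4RMC}{H}\Big\rceil+\Big\lceil\frac{MC}{c}\Big\rceil.$$

The bank has $K=O(M\sqrt C+MC/c)$ EVSEs.

An assigned EV $i$ is *active* at time $t$ if $t<d_i-\lambda_i$. A conflict $i$ of $j$ is *exceptional* if it is late or if $\sigma_i>\sigma_j$. By (3), an early exceptional conflict spans $Q_j$. Thus $j$ has at most $B+4\mu$ exceptional conflicts. Every other conflict $i$ is active at $a_j$ and satisfies

$$\lambda_j<\sigma_i\le\sigma_j.\tag{4}$$

The mechanism maintains *markers*, which are cells containing the current time. Initially there are none. Their lengths $x_1<\dots<x_r$ divide the sizes into *bands*

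$$(0,x_1],\ (x_1,x_2],\ \dots,\ (x_r,\infty).$$

Each marker owns a *reserve* of $R$ EVSEs, and the reserves are disjoint. EV $j$ *crosses* marker $Q$ if $\lambda_j<|Q|<\sigma_j$.

> **Algorithm 1: OnlineCableAssignment**
>
> When EV $j$ arrives at time $t=a_j$:
>
> 1. Delete the markers that have ended by time $t$ and release their reserves.
> 2. If $j$ crosses a marker, let $Q$ be the oldest marker it crosses. Assign $j$ to an EVSE in the reserve of $Q$ that has received no EV since $Q$ was created and holds no exceptional conflict of $j$.
> 3. Otherwise, assign $j$ to an unreserved EVSE with a free cable that holds neither an active EV of $j$'s band nor an exceptional conflict of $j$.
> 4. If $j$'s band now contains $H$ active EVs, let $x$ be the $(H/2)$-th smallest of their sizes. Make the cell of length $x$ containing $t$ a marker. Give it $R$ unreserved EVSEs, each with a free cable and holding none of these $H$ EVs.

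The square root comes from balancing two costs. Avoiding one band excludes up to $H$ EVSEs. Each marker reserves $O(M)$ EVSEs, and we show that there are only $O(MC/H)$ markers.

**Proposition 6.** *Algorithm 1 can always make its choices, and its assignment is valid.*

*Proof.* We maintain two invariants between arrivals.

- **(A)** Every band contains fewer than $H$ active EVs.
- **(B)** Every marker $Q$ has at least $H/4$ *witnesses*: assigned EVs in the band directly above $|Q|$ that stay until $Q$ ends.

Different markers have disjoint sets of witnesses, and all witnesses are present. So (B) limits the number of markers to $4MC/H$.

*Deleting markers.* The markers all contain the previous arrival time, so they are nested, and those that end are the smallest ones. Let $Q$ be the largest marker deleted. An EV $i$ that was present at the previous arrival and has $\sigma_i\le|Q|$ satisfies $Q_i\subseteq Q$, so it has left. The merged band thus contains active EVs from only one former band, which preserves (A). The bands above surviving markers are unchanged, which preserves (B).

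*Creating a marker.* Let step 4 create $Q$. Active EVs of size $|Q|$ span $Q$, so there are at most $B$ of them. Each of the two new bands therefore receives at least $H/2-B>0$ of the $H$ active EVs. In particular, $|Q|$ lies strictly inside the old band, and (A) is restored.

Let $Q'$ be either $Q$ or the marker directly below it, if there is one. An active EV $i$ in the band above $|Q'|$ either spans $Q'$ or has $\lambda_i\ge|Q'|$. In the latter case $d_i>t+|Q'|$, so $i$ is a witness. This gives at least $H/2-2B\ge H/4$ witnesses. The other markers keep theirs, so (B) holds.

*Existence of the choices.* At most $4RMC/H$ EVSEs are reserved, and at most $MC/c$ have no free cable. At least $H+R$ remain. This suffices for step 4, and also for step 3 because $B+4\mu<R$.

For step 2, every EV assigned to the reserve of $Q$ since its creation spans $Q$, and so does $j$. Thus at most $(B-1)+(B+4\mu)<R$ reserved EVSEs are excluded. The chosen EVSE had a free cable when it was reserved and has received no EV since, so it still has one.

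*Compatibility.* Exceptional conflicts are avoided explicitly. Let $i$ be any other conflict of $j$. If $j$ crosses no marker, then (4) puts $i$ in the band of $j$, and step 3 avoids it.

Suppose instead that $j$ uses the reserve of $Q$. If $i$ was assigned after $Q$ was created, step 2 avoids its EVSE. Otherwise $i$ was active when $Q$ was created. It suffices to show that $i$ was in the band that $Q$ split, because step 4 then kept its EVSE out of the reserve.

If it was not, then some older marker $Q'$ existing at that time satisfied one of the following.

- $\sigma_i\le|Q'|<|Q|$. Then $Q_i\subseteq Q'$, and $Q'$ has not ended because $i$ is still present.
- $|Q|<|Q'|<\sigma_i$. Then $Q\subset Q'$, and again $Q'$ has not ended.

In both cases, (4) and the fact that $j$ crosses $Q$ give $\lambda_j<|Q'|<\sigma_j$. So $j$ crosses a marker older than $Q$, which is a contradiction.

Every EVSE therefore receives a pairwise compatible set, and Proposition 3 completes the proof. ∎

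Together, the four banks use $500cM+2\lceil MC/c\rceil+2K$ EVSEs. Since $c\le\lceil\sqrt C\rceil$, Theorem 1(a) follows.

Advance knowledge of $M$ can be removed at a constant cost. Start with the guess $M=1$. Whenever the requests so far stop being poolable, double the guess until they are poolable and open new banks. The bank sizes are bounded by a geometric series.

## IV. WORST-CASE EVALUATION

In this section, we prove Theorem 1(b). The bound $MC/c$ follows from $MC$ EVs with a common stay and very small demands. The remaining bounds hold even if the policy has unlimited cables.

Let $b=\lfloor M/2\rfloor$. A *batch* consists of $b$ identical EVs, each with demand exceeding half its stay, so no two of them can share an EVSE. A *two-track schedule* places every batch on one of two tracks and serves one batch at a time on each track. Giving each track $b$ EVSEs shows that the instance fits $(M,C)$, provided neither track ever holds more than $C$ batches.

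Call a run of a policy *sound* if every EVSE receives a servable set. The instances below fit $(M,C)$ whatever the policy does. Soundness is used only to count the EVSEs that it occupies.

### A. Assignment on Arrival

We borrow two devices from [8]: placing a smaller construction inside the slack of earlier jobs, and releasing a nearly rigid job that conflicts with all of its unfinished jobs. Here they are arranged so that only quadratically many batches are present at once.

**Proposition 7.** *Let $M\ge2$, $u=\lceil b/2\rceil=\lfloor(M+2)/4\rfloor$, and $k(k+1)/2\le C$. A plug-in policy that serves every instance fitting $(M,C)$ needs at least $ku$ EVSEs.*

*Proof.* We construct a procedure $P_k$ that works inside any given interval $[t,t+\delta)$. It stops at a time $\tau$ in that interval, leaving a nonempty set $S$ of its batches still present, such that:

1. each batch in $S$ has $d-\ell>\tau$, and in a sound run $S$ occupies at least $ku$ EVSEs;
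2. its batches have a two-track schedule with all of $S$ on track 1;
3. at most $k(k+1)/2$ of its batches are present at once.

Procedure $P_1$ releases one batch with stay $[t,t+\delta)$ and zero slack, and stops at $t+\delta/2$.

Procedure $P_{k+1}$ works in rounds, starting from $t_1=t$ and $\delta_1=\delta/3$. At the start of round $r$, it has retained batches $N_1,\dots,N_{r-1}$. It runs $P_k$ inside $[t_r,t_r+\delta_r)$, obtaining a set $S_r$ at time $\tau_r$. It stops if $S_r$ and the retained batches together occupy at least $(k+1)u$ EVSEs, or if $r=k+2$.

Otherwise, it releases a batch $N_r$ with stay $[\tau_r,t_r+3\delta_r)$ and slack

$$\eta_r=\tfrac12\min_{i\in S_r}(d_i-\ell_i-\tau_r)\in(0,\delta_r/2].$$

It then sets $t_{r+1}=t_r+\delta_r$ and $\delta_{r+1}=\eta_r/3$. Every batch of this copy of $P_k$ has left by $t_{r+1}$. All later rounds take place within

$$Z_r=[t_{r+1},\,t_{r+1}+\eta_r),$$

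which lies in the stay of $N_r$ and ends more than $\eta_r$ before $N_r$ departs. So every batch present at the stopping time has $d-\ell>\tau$.

To finish property 1, consider a round that does not stop. During $[\tau_r,d_i)$, an EV $i$ of $S_r$ needs at least $2\eta_r$ units of energy, while an EV of $N_r$ can be idle for at most $\eta_r$. Hence $N_r$ occupies $b$ EVSEs outside those of $S_r$.

Since $S_r$ occupies at least $ku$ EVSEs and the round did not stop, the earlier retained batches occupy at most $u-1$ EVSEs outside those of $S_r$. Thus $N_r$ adds at least $b-u+1\ge u$ EVSEs to those of the retained batches. If round $k+2$ is reached, the retained batches alone occupy at least $(k+1)u$ EVSEs.

For property 2, serve $N_r$ on track 1 throughout its stay except during $Z_r$. In every round that does not stop, exchange the tracks of that round's copy of $P_k$. After $\tau_r$, that copy uses only track 2, so it does not interfere with $N_r$. Leave the tracks of the final copy unchanged.

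For property 3, at most $k+1$ retained batches and one copy of $P_k$ are present at any time. Their total is at most $(k+1)(k+2)/2$. ∎

Taking $k=\lfloor\sqrt C\rfloor$ gives the plug-in bound.

### B. Assignment at Booking

With advance bookings, a long stay can be revealed after the short stays that it contains. This lets us adapt the classical lower bound for online coloring of forests [13].

**Proposition 8.** *For $M\ge2$, a booking policy that serves every instance fitting $(M,C)$ needs at least $2Cb$ EVSEs.*

*Proof.* We show by induction on $k$ that for every integer $\gamma\ge1$ there is an integer $\Lambda(k,\gamma)$ with the following property. Inside any future interval $Z$, an adversary can book batches whose stays form a forest under containment, with at most $\lceil k/b\rceil$ levels. Moreover, for some $x\in[\,|Z|/\Lambda(k,\gamma),\ |Z|/2\,]$:

1. every EV of a root batch has demand at least $x$, and in a sound run the roots occupy at least $k$ EVSEs;
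2. the union of the non-root stays has length at most $x/\gamma$;
3. there is a two-track schedule with the roots on track 1 and each child on the track opposite to its parent's.

For $k\le b$, book one batch with stay $Z$ and zero slack, and take $x=|Z|/2$ and $\Lambda=2$.

For $k>b$, put $\Gamma=4\gamma^2\Lambda(k-b,2\gamma)$. Apply the construction for $(k-1,\Gamma)$ in the left half of $Z$, obtaining a forest $F_1$ and a value $x_1$. Then apply the construction for $(k-b,2\gamma)$ in an interval of length $x_1/(2\gamma)$ in the right half, obtaining $F_2$ and $x_2$. These choices give

$$x_2\le x_1\le|Z|/4,\qquad x_1/\Gamma\le x_2/(2\gamma).$$

Let $A_1$ and $A_2$ be the sets of EVSEs occupied by the roots of $F_1$ and $F_2$. If $|A_1\cup A_2|\ge k$, return $F_1\cup F_2$ with $x=x_2$. All three properties hold.

Otherwise, book one more batch whose stay is the right half of $Z$ and whose slack is $x_2/2$, and take $x=x_1$. Each of its EVs has demand above $|Z|/4\ge x_1$. None can share an EVSE with a root of $F_2$, whose demand exceeds that slack. The set $A_3$ of EVSEs used by the new batch therefore satisfies

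$$|A_2\cup A_3|\ge k>|A_1\cup A_2|.$$

Hence $A_3\not\subseteq A_1$, so $|A_1\cup A_3|\ge k$, which is property 1.

The non-root stays now cover length at most $x_1/\Gamma+x_1/(2\gamma)\le x_1/\gamma$, which is property 2. For property 3, exchange the tracks of $F_2$. It then uses track 1 for at most $x_2/(2\gamma)$ time, which fits in the slack of the new batch.

In both cases we may take $\Lambda(k,\gamma)=4\gamma\,\Lambda(k-b,2\gamma)\,\Lambda(k-1,\Gamma)$.

Finally, take $k=2Cb$. The forest has at most $2C$ levels and the tracks alternate, so each track holds at most $C$ batches at once. ∎

### C. Frozen Schedules

The last bound uses the standard averaging argument of online load balancing [14].

**Proposition 9.** *A frozen-schedule policy that serves every instance fitting $(M,C)$ needs at least $MC$ EVSEs.*

*Proof.* Let $q=MC+1$ and $Z_1=[0,1)$. In stage $r=1,\dots,C$, release $M$ EVs with stay $Z_r$ and slack $|Z_r|/q$. Once their schedules are fixed, divide $Z_r$ into $q$ equal parts, and let $Z_{r+1}$ be a part with the most committed energy.

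By induction, the average committed power on $Z_r$ after stage $r$ is at least $rM(1-1/q)$. For $r=C$ this exceeds $MC-1$, so at least $MC$ outputs are needed.

In hindsight, place one EV from each stage on each of $M$ EVSEs, and charge stage $r$ during $Z_r\setminus Z_{r+1}$. This uses $C$ cables per EVSE. ∎

This completes the proof of Theorem 1.

For fixed $M$ and $C$, each adversary above produces one of finitely many instances with rational data. After scaling, the bounds therefore hold in slotted time with a sufficiently long horizon.

Randomization does not avoid the bounds. Present independent, uniformly random members of the finite family on consecutive days. Whatever its history, a deterministic policy with too few EVSEs fails each day with probability bounded away from zero. By averaging, any randomized policy with too few EVSEs fails with probability arbitrarily close to one on some fixed instance.

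## V. CONCLUSION

In this paper, we determined up to constant factors the number of SOMC EVSEs needed to serve all requests online. Demand that fits on $M\ge2$ EVSEs with $C$ cables requires $\Theta(M\sqrt C)$ EVSEs in the worst case when the EVSE is chosen on arrival. It requires $\Theta(MC)$ when the EVSE is fixed at booking or the schedule is frozen. The upper bound can be combined with any admission rule that keeps the admitted requests poolable, provided a reservation promises only a cable and an amount of energy.

These results are asymptotic. The constants in the upper bound are large and give no improvement for the four-cable EVSEs simulated in [1], and the lower bounds use stays of very different lengths. The model also omits electricity prices and transformer limits. Finding the leading constant in the square-root law and incorporating those costs remain open.
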